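\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\left\|#1\right\|_{*}}
\newcommand{\done}{\hfill$\blacksquare$}
\begin{document}

\title{SAFARI Revisited: Counterexamples and a Short Proof of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SAFARI is a federated learning algorithm in which clients prune the global model and the server replaces each lost model by a similar received one. Its main theorem asserts the convergence rate of FedAvg with perfect links. We show that this theorem is false as stated, so it has no proof at full strength. On a two-client quadratic problem satisfying all of its assumptions, the expected squared gradient is at least $0.49$ in every round, for every learning rate. We then give a short, self-contained proof of a corrected theorem, in which one scalar inequality controls local drift, pruning and substitution together. The corrected bound has an additional bias term and a noise coefficient that counts how often models are reused. Examples show that both changes are necessary. The asserted rate follows when pruning leaves the model unchanged, each surrogate has the same objective as the client it replaces, and no model is used more times than there are local steps.
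\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model by averaging the results of local training at many clients~\cite{mcmahan}. Over wireless links, these results are costly to send and may never arrive. Mao \textit{et al.}~\cite{safari} address both problems with SAFARI, which prunes the model before local training and fills in for each missing client with a similar one. For $m$ clients, $\tau$ local steps, $T$ rounds and learning rate $\eta=\sqrt{m/(\tau T)}$, their Theorem~1 asserts that
\begin{equation}
\min_{t<T}\E\|\nabla\cL(\x^t)\|^2\le
\cO\left(\frac{1+A\sigma^2}{\sqrt{m\tau T}}+\frac{m(B\sigma^2+C\zeta^2)}{\tau T}\right),
\label{claim}
\end{equation}
where $A=\tau$, $B=\tau-1$ and $C=\tau(\tau-1)$. Here $\sigma^2$ measures gradient noise and $\zeta^2$ measures client dissimilarity. All our references to~\cite{safari} concern the arXiv version of April 2022.

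However, \eqref{claim} does not hold under the assumptions of~\cite{safari}. The last explicit bound in its proof contains the constant $\zeta^2/2$, which is dropped when $\eta$ is substituted. No other argument can avoid such a term, because the algorithm need not approach a stationary point.

We therefore prove a corrected statement, by as short a route as we can find. Our results are the following.
\begin{itemize}
\item We refute \eqref{claim}. Substitution alone can prevent convergence, and so can pruning alone.
\item We prove a bound for arbitrary masks and link reliabilities, under assumptions and learning rate conditions no stronger than those used in~\cite{safari}. The proof imports no convergence result or drift estimate.
\item We recover \eqref{claim} for correctly matched clusters without pruning error, allowing noisy gradients, when each model is used at most $\tau$ times.
\end{itemize}

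Section II reviews earlier work, and Section III describes our approach and the algorithm. Section IV states the corrected theorem, Section V gives the counterexamples, and Section VI concludes. The upper bounds are proved in the appendix.

\section{Background and Related Work}
\subsection{Federated Learning}
Each client $i\in\mathbb{M}=\{1,\dots,m\}$ has an objective $\cL_i:\mathbb{R}^d\to\mathbb{R}$ and computes stochastic gradients $g_i(\x|\xi)$ from batches $\xi\sim D_i$. The goal is a stationary point of $\cL=\frac1m\sum_i\cL_i$. In a round of FedAvg~\cite{mcmahan}, every client takes $\tau$ steps of stochastic gradient descent (SGD) from the global model, and the server averages the results.

\subsection{Practical Issues and Related Work}
\textbf{Local Drift.} The standard analysis of FedAvg combines a descent inequality with a bound on local drift in terms of itself~\cite{scaffold,fednova}. We keep this outline, and we treat a round as a step of biased SGD in the spirit of~\cite{biased}. The form of \eqref{claim} comes from Wang \textit{et al.}~\cite{fednova}, whose bound for fixed aggregation weights already contains the sum of squared weights that we use below. A recent analysis~\cite{abc} allows more general noise and drops bounded dissimilarity, but requires uniform client sampling.

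\textbf{Unreliable Communications.} Quadratic examples show that unequal weights or unequal availability bias FedAvg~\cite{fednova,yan,xiang}. Our Example~1 is essentially the two-client case of the example of Xiang \textit{et al.}~\cite{xiang}. We only observe that it applies to SAFARI and meets the assumptions of~\cite{safari}.

The closest positive result is due to Wang and Xu~\cite{friend}, who analyze substitution by similar clients without pruning, using a drift lemma from earlier work. They count the whole difference between two updates as error, including its noise. At a fixed batch size, their bound therefore keeps a constant term even for identically distributed clients, whereas ours does not. They also prove that their matching rule learns the right matches, a question we do not address.

\textbf{Sparse Models.} Error terms that do not vanish with $T$ are familiar from analyses of FL with pruning~\cite{zhou} and with biased compression~\cite{lili}. Example~2 is an instance of this effect.

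\section{Methods}
\subsection{Core Concepts and Approach}
\textbf{Surrogates Do Not Depend on the Current Noise:} SAFARI refreshes the similarity of two clients only when both of their models arrive. The surrogate for a missing client is thus selected from old scores. Reusing a model increases the variance of the aggregated noise but leaves its mean at zero.

\textbf{One Residual for All Errors:} We compare each exact gradient along the run that stands in for client $i$ directly with $\nabla\cL_i(\x^t)$. The difference contains drift, pruning and substitution. In a root-mean-square norm, the triangle inequality bounds the largest such difference by a fraction of itself plus known terms. This replaces the separate estimates in~\cite{safari} for the inner product, second moment, model drift and local gradients.

\subsection{The SAFARI Algorithm}
In round $t$, client $j$ selects a mask $\cM_j\in\{0,1\}^d$ and computes
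\begin{equation}
\x^t_{j,0}=\x^t\odot\cM_j,\qquad
\x^t_{j,k+1}=\x^t_{j,k}-\eta\,g_j(\x^t_{j,k}|\xi_{j,k}),\quad 0\le k<\tau,
\label{local}
\end{equation}
where $\odot$ is the coordinatewise product. Let $\mathbb{M}_a$ be the set of clients whose models arrive. It must be nonempty for the algorithm to be defined. The server refreshes the similarity scores of pairs within $\mathbb{M}_a$. For $i\in\mathbb{M}_a$ put $i'=i$. For $i\notin\mathbb{M}_a$, let $i'\in\mathbb{M}_a$ be the client most similar to $i$ according to the stored scores. Then
\begin{equation}
\x^{t+1}=\frac1m\sum_{i=1}^m\x^t_{i',\tau}.
\label{global}
\end{equation}
The similarity function, initial scores and tie-breaking rule are arbitrary but fixed. The masks, batches, active set and surrogates depend on $t$, which we suppress.

The local step size in \eqref{local} is $\eta$, as in the proof of the main theorem of~\cite{safari}. The pseudocode there uses $\eta/\tau$. Our results cover both conventions (see Remark~1 and Section V).

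\section{Theoretical Analysis}
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm. For random vectors $\bv_i$ indexed by $i\in\mathbb{M}$, put
\[
\rms{\bv_i}=\Big(\frac1m\sum_{i=1}^m\E\|\bv_i\|^2\Big)^{1/2}.
\]
A single vector is treated as a constant family. This is an $L^2$ norm, so it satisfies the triangle inequality, and $\rms{\frac1m\sum_i\bv_i}\le\rms{\bv_i}$ by convexity.

\subsection{Assumptions}
\subsubsection{\textbf{Functions}} The initial model is deterministic, and $\Delta=\cL(\x^0)-\inf\cL$ is finite.
\begin{itemize}
\item \textbf{Smoothness.} \textit{Every $\nabla\cL_i$ is $L$-Lipschitz.}
\item \textbf{Unbiased Gradient and Bounded Variance.} \textit{For all $i$ and $\x$, we have $\E_\xi\, g_i(\x|\xi)=\nabla\cL_i(\x)$ and $\E_\xi\|g_i(\x|\xi)-\nabla\cL_i(\x)\|^2\le\sigma^2$.}
\item \textbf{Bounded Dissimilarity.} \textit{For some $\beta\ge1$, $\zeta\ge0$ and all $\x$,}
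\[
\frac1m\sum_i\|\nabla\cL_i(\x)\|^2\le\beta^2\|\nabla\cL(\x)\|^2+\zeta^2.
\]
\end{itemize}

\subsubsection{\textbf{Sparse Models}} Two further conditions are imposed in~\cite{safari}. Our upper bounds need neither, and our counterexamples satisfy both.
\begin{itemize}
\item \textbf{Mask-induced Error.} \textit{For some $\delta\in(0,1)$, the masks selected at any $\x$ satisfy $\|\x\odot\cM_i-\x\|\le\delta\|\x\|$.}
\item \textbf{Similarity Preservation.} \textit{For all $\x$, $i$ and $j$,}
\[
\|\nabla\cL_i(\x\odot\cM_i)\|^2\le\beta^2\|\nabla\cL_j(\x\odot\cM_j)\|^2+\zeta^2.
\]
\end{itemize}

\subsubsection{\textbf{Communication Networks}} In~\cite{safari}, the links succeed independently, with arbitrary probabilities $p_i^t\in[0,1]$. Our counterexamples follow this model. Our upper bounds use only the convention, implicit there, that batches are fresh and do not influence the masks or links of their own round.
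\begin{itemize}
\item \textbf{Fresh Batches.} \textit{Let $\cF_t$ be generated by all earlier rounds and by the masks and active set of round $t$. Given $\cF_t$, the batches $\xi_{j,k}\sim D_j$ of round $t$ are independent.}
\end{itemize}
The scores involving a missing client are not refreshed, so the map $i\mapsto i'$ is $\cF_t$-measurable.

\subsection{Descent Lemma with Bias}
The first lemma is standard. It allows the bias and the noise to be correlated.

\noindent\textbf{Lemma 1.} \textit{Let $\x,\bb,\bz$ be square-integrable random vectors with $\E[\bz|\x]=0$. If $0<h\le1/(2L)$ and $\x^+=\x-h(\nabla\cL(\x)+\bb+\bz)$, then}
\[
\E\cL(\x^+)\le\E\cL(\x)-\frac h2\rms{\nabla\cL(\x)}^2+\frac h2\rms{\bb}^2+Lh^2\rms{\bz}^2.
\]

\subsection{Global Convergence}
Let $n_j=|\{i:i'=j\}|$ count the uses of model $j$ in round $t$. Define the \emph{substitution error}, \emph{pruning error} and \emph{reuse factor} by
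\[
\varepsilon_t=\rms{\nabla\cL_{i'}(\x^t)-\nabla\cL_i(\x^t)},\qquad
\mu_t=\rms{\x^t\odot\cM_{i'}-\x^t},\qquad
\kappa_t=\frac1m\E\sum_jn_j^2.
\]
Since $\sum_jn_j=m$, we have $1\le\kappa_t\le N$ whenever all $n_j\le N$. We require
\begin{equation}
\eta\tau L\le\tfrac12,\qquad(2\beta+1)\,\eta L(\tau-1)\le1.
\label{step}
\end{equation}
The proof in~\cite{safari} uses the first condition together with $4(2\beta^2+1)\eta^2L^2\tau(\tau-1)\le1$. The latter implies our second condition, because $(2\beta+1)^2\le4(2\beta^2+1)$.

\noindent\textbf{Lemma 2.} \textit{Assume \eqref{step}, and put $h=\eta\tau$ and $B=\tau-1$. Then $\x^{t+1}=\x^t-h(\nabla\cL(\x^t)+\bb+\bz)$, where $\E[\bz|\cF_t]=0$,}
\[
\rms{\bz}^2\le\frac{\kappa_t\sigma^2}{m\tau},\qquad
\rms{\bb}^2\le\frac12\rms{\nabla\cL(\x^t)}^2+\frac{49}{2}Q_t,
\]
\textit{and $Q_t=\varepsilon_t^2+\mu_t^2/h^2+\eta^2L^2(B\sigma^2+B^2\zeta^2)$.}

Summing over the rounds gives the corrected theorem.

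\noindent\textbf{Theorem 1.} \textit{Assume the conditions on functions, fresh batches and \eqref{step}. Put}
\[
\kappa=\frac1T\sum_{t<T}\kappa_t,\qquad
\Phi=\frac1T\sum_{t<T}\Big(\varepsilon_t^2+\frac{\mu_t^2}{\eta^2\tau^2}\Big).
\]
\textit{Then}
\begin{equation}
\frac1T\sum_{t<T}\E\|\nabla\cL(\x^t)\|^2\le
\frac{4\Delta}{\eta\tau T}+\frac{4\eta L\kappa\sigma^2}{m}
+49\eta^2L^2(B\sigma^2+B^2\zeta^2)+49\Phi.
\label{main}
\end{equation}
\textit{In particular, if $T\ge(2\beta+1)^2L^2m\tau$, then $\eta=\sqrt{m/(\tau T)}$ satisfies \eqref{step} and}
\begin{equation}
\min_{t<T}\E\|\nabla\cL(\x^t)\|^2\le
\underbrace{\frac{4(\Delta+L\kappa\sigma^2)}{\sqrt{m\tau T}}
+\frac{49L^2m(B\sigma^2+C\zeta^2)}{\tau T}}_{\mathcal{E}_T}+49\Phi.
\label{rate}
\end{equation}

Thus \eqref{claim} becomes true once $A$ is replaced by $\kappa$ and the term $\Phi$ is added. In general $\Phi$ depends on the trajectory. The next result removes this dependence in two cases.

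\noindent\textbf{Corollary 1.} \textit{In the setting of \eqref{rate}, suppose that $\mu_t=0$ and all $n_j\le N$ in every round.}
\begin{itemize}
\item[(a)] \textit{(Clusterable clients.) If $\cL_{i'}=\cL_i$ for every substitution made, then the minimum in \eqref{rate} is at most $\mathcal{E}_T$. Hence \eqref{claim} holds with $A=N$, and it holds as asserted if $N\le\tau$.}
\item[(b)] \textit{(Arbitrary matches.) If $98N(\beta^2-1)\le1$, in particular if $\beta=1$, then that minimum is at most $2\mathcal{E}_T+98N\zeta^2$.}
\end{itemize}

\noindent\textbf{Remark 1.} For local steps of size $\eta/\tau$, replace $\eta$ by $\eta/\tau$ in \eqref{step}, in \eqref{main} and in $\Phi$. If clients also mask their gradients, Theorem~1 holds with $\cM_{i'}\odot\nabla\cL_{i'}$ in place of $\nabla\cL_{i'}$ in $\varepsilon_t$. The proof is the same, since an $\cF_t$-measurable mask preserves the Lipschitz bound, the zero mean of the noise and its variance bound.

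\textbf{Comparison with Vanilla FedAvg.} With perfect links and no pruning, $\kappa=1$ and $\Phi=0$, and \eqref{rate} is the FedAvg rate of~\cite{fednova}. In Corollary~1(a), lost models cost only a factor in the leading noise term. If matches stay within clusters, this factor is at most the largest cluster size. For two clusters of five clients and $\tau=5$, the layout used in the experiments of~\cite{safari}, such matches give $N\le\tau$.

\section{Counterexamples}
Each example satisfies every assumption in Section IV-A. Unless stated otherwise, $d=1$, gradients are exact and all masks are all-ones. For a fixed problem, the right side of \eqref{claim} tends to zero as $T\to\infty$. Examples 1, 2 and 4 give positive lower bounds, uniformly over all small step sizes. Each therefore refutes \eqref{claim} for every $\tau$ and under either step size convention, whatever problem constants $\cO$ hides.

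\subsection{Bias from Substitution}
\noindent\textbf{Example 1.} Take $m=2$, $p_1^t=1$, $p_2^t=0.3$, $x^0=0.7$ and
\[
\cL_1(x)=\tfrac12(x-1)^2,\qquad\cL_2(x)=\tfrac12(x+1)^2.
\]
Then $\nabla\cL(x)=x$. The assumptions hold with $L=1$, $\beta^2=2$ and $\zeta^2=8$, because the mean squared client gradient is $x^2+1$ and $(x\pm1)^2\le2(x\mp1)^2+8$.

Put $a=(1-\eta)^\tau$. The clients produce $ax^t+(1-a)$ and $ax^t-(1-a)$. When the second model is lost, the first is the only possible surrogate. Hence
\[
\E x^{t+1}=a\,\E x^t+0.7(1-a).
\]
It follows that $\E x^t=0.7$ for all $t$, and so
\[
\E|\nabla\cL(x^t)|^2\ge0.49\qquad\text{for all }t,\ \tau\text{ and }\eta.
\]

Here $\Phi=\varepsilon_t^2=1.4$, so the substitution term in \eqref{main} is attained up to an absolute constant. The example also works at $80\%$ sparsity. Append four coordinates that start at zero and do not affect the losses, and keep only the coordinate of largest magnitude. Then $\delta^2=4/5$ and the dynamics are unchanged.

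\subsection{Bias from Pruning}
\noindent\textbf{Example 2.} Take perfect links, $d=2$, $\x^0=(1,0)$ and $\cL_i(\x)=\frac12\|\x-(1,1)\|^2$ for all $i$. Every client keeps the coordinate of larger magnitude, choosing the first in a tie. The assumptions hold with $L=\beta=1$, $\zeta=0$ and $\delta^2=1/2$.

Let $\eta\tau\le1/2$ and $a=(1-\eta)^\tau$, so that $1/2\le1-\eta\tau\le a<1$. Local training takes $(1,0)$ to $(1,1-a)$, which the next mask returns to $(1,0)$. Thus $\|\nabla\cL(\x^t)\|^2\ge a^2\ge1/4$ for all $t$. If gradients are also masked, the model stays at $(1,0)$ and the same lower bound holds.

Under \eqref{local} we have $\varepsilon_t=0$ and $\mu_t\le1-a\le\eta\tau$, so $\Phi\le1$. The pruning term in \eqref{main} is therefore also attained up to an absolute constant. It is absent from~\cite{safari} because the global update there is expanded as though local training began at $\x^t$.

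\subsection{Variance from Reuse}
\noindent\textbf{Example 3.} Take $x^0=1$, $\cL_i(x)=x^2/2$ and $g_i(x|\xi)=x+\xi$, where $\xi$ is a uniform random sign. Let $p_1^t=1$ and $p_i^t=0$ for $i>1$. Then $L=\beta=\sigma=1$, $\zeta=\Phi=0$ and $\kappa=m$.

The algorithm is SGD on client 1. Each step maps the second moment $v$ to $(1-\eta)^2v+\eta^2$, which preserves the inequality $v\ge\eta/2$. For $\eta=\sqrt{m/(\tau T)}\le1$, this gives
\[
\min_{t<T}\E|\nabla\cL(x^t)|^2\ge\frac\eta2=\frac{\kappa\sigma^2}{2\sqrt{m\tau T}}.
\]
Let $T\to\infty$ and then $m\to\infty$, with $\tau$ fixed. We see that $\kappa$ cannot be replaced by $\tau$ with constants independent of $m$, even for identical clients. Taking $\tau=1$ covers both step size conventions.

\subsection{Divergence under Large Dissimilarity}
\noindent\textbf{Example 4.} Use the links of Example~1 with $x^0=1$, $\cL_1(x)=-x^2/2$ and $\cL_2(x)=3x^2/2$. Then $\cL(x)=x^2/2$, and the assumptions hold with $L=\beta=3$ and $\zeta=0$. For $\eta\le1/3$, Bernoulli's inequality gives
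\[
\E x^t=\big[0.85(1+\eta)^\tau+0.15(1-3\eta)^\tau\big]^t\ge(1+0.4\eta\tau)^t.
\]
Hence $\E|\nabla\cL(x^t)|^2\ge1$ for all $t$. Restoring the dropped term $\zeta^2/2$ thus does not repair \eqref{claim}, even without pruning, and Corollary~1(b) needs some restriction on $\beta$.

\section{Conclusion}
The convergence theorem stated for SAFARI is false. A short argument gives the FedAvg rate with a reuse factor in the noise term and an additional error from substitution and pruning, none of which can be omitted. For correctly matched clusters without pruning error, the additional error vanishes. We have not determined when the similarity rule of SAFARI finds such matches.

\appendix
All iterates are square-integrable, by induction from the Lipschitz and variance bounds. Every quantity below is therefore finite.

\subsection{Proof of Lemma 1}
Put $\bu=\nabla\cL(\x)$. Smoothness gives
\[
\cL(\x^+)\le\cL(\x)-h\langle\bu,\bu+\bb+\bz\rangle+\frac{Lh^2}{2}\|\bu+\bb+\bz\|^2.
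\]
Since $Lh\le1/2$, the last term is at most $\frac h2\|\bu+\bb\|^2+Lh^2\|\bz\|^2$. Take expectations, and use $\E\langle\bu,\bz\rangle=0$ and $\|\bu+\bb\|^2-2\langle\bu,\bu+\bb\rangle=\|\bb\|^2-\|\bu\|^2$.\done

\subsection{Proof of Lemma 2}
Drop the index $t$. For $0\le k<\tau$, define the noise of an active client $j$ and the residual of any client $i$ by
\[
\bnu_{j,k}=g_j(\x_{j,k}|\xi_{j,k})-\nabla\cL_j(\x_{j,k}),\qquad
\be_{i,k}=\nabla\cL_{i'}(\x_{i',k})-\nabla\cL_i(\x).
\]
For $0\le k\le\tau$, the recursion \eqref{local} reads
\begin{equation}
\x_{i',k}-\x=(\x_{i',0}-\x)-\eta\sum_{s<k}\big(\nabla\cL_i(\x)+\be_{i,s}+\bnu_{i',s}\big).
\label{path}
\end{equation}
Averaging over $i$ at $k=\tau$ puts \eqref{global} in the required form, with
\[
\bb=\frac1{m\tau}\sum_{i,s}\be_{i,s}+\frac1{mh}\sum_i(\x-\x_{i',0}),\qquad
\bz=\frac1{m\tau}\sum_{j\in\mathbb{M}_a}n_j\sum_s\bnu_{j,s}.
\]

\textbf{Bounding the noise.} Given $\cF_t$, the indices $i'$ and counts $n_j$ are fixed. The $\bnu_{j,s}$ are then martingale differences in $s$, independent across $j$, with second moments at most $\sigma^2$. In particular they are centered and pairwise orthogonal. Hence $\E[\bz|\cF_t]=0$, $\rms{\bz}^2\le\kappa_t\sigma^2/(m\tau)$ and $\rms{\sum_{s<k}\bnu_{i',s}}\le\sigma\sqrt k$.

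\textbf{Bounding the bias.} Put $G=\rms{\nabla\cL(\x)}$, $\theta=\eta LB$ and $R=\max_{k<\tau}\rms{\be_{i,k}}$. Smoothness gives $\rms{\be_{i,k}}\le\varepsilon+L\rms{\x_{i',k}-\x}$, and bounded dissimilarity gives $\rms{\nabla\cL_i(\x)}\le\beta G+\zeta$. The triangle inequality in \eqref{path}, for $k\le B$, now yields
\begin{equation}
R\le\varepsilon+L\mu+\theta(\beta G+\zeta+R)+\eta L\sigma\sqrt B.
\label{key}
\end{equation}
By \eqref{step}, we have $\theta\beta\le(1-\theta)/2$, $\theta\le1/3$ and $L\le1/(2h)$. Solving \eqref{key} for $R$ gives
\[
\rms{\bb}\le R+\frac\mu h\le\frac G2+\frac74\Big(\varepsilon+\frac\mu h+\theta\zeta+\eta L\sigma\sqrt B\Big)\le\frac G2+\frac72\sqrt{Q_t},
\]
where the last step is the Cauchy--Schwarz inequality. Thus $\rms{\bb}^2\le G^2/2+49Q_t/2$.\done

\subsection{Proof of Theorem 1}
Lemmas 1 and 2 give
\[
\E\|\nabla\cL(\x^t)\|^2\le\frac4{\eta\tau}\E\big[\cL(\x^t)-\cL(\x^{t+1})\big]+\frac{4\eta L\kappa_t\sigma^2}{m}+49Q_t.
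\]
Averaging over $t<T$ proves \eqref{main}. For $\eta=\sqrt{m/(\tau T)}$, the condition on $T$ says that $(2\beta+1)\eta\tau L\le1$, which implies \eqref{step}. Substituting $\eta$ and using $B^2\le C$ proves \eqref{rate}.\done

\subsection{Proof of Corollary 1}
In case (a), $\Phi=0$ and $\kappa\le N$. For (b), put $\bv_i=\nabla\cL_i(\x^t)-\nabla\cL(\x^t)$. The sets $S_j=\{i:i'=j\}$, $j\in\mathbb{M}_a$, partition $\mathbb{M}$, and $j\in S_j$. Therefore
\[
\sum_{i\in S_j}\|\bv_j-\bv_i\|^2\le\frac12\sum_{i,l\in S_j}\|\bv_l-\bv_i\|^2
=n_j\sum_{i\in S_j}\|\bv_i\|^2-\Big\|\sum_{i\in S_j}\bv_i\Big\|^2.
\]
Summing over $j$ and using bounded dissimilarity gives
\[
\varepsilon_t^2\le N\rms{\bv_i}^2\le N(\beta^2-1)\E\|\nabla\cL(\x^t)\|^2+N\zeta^2.
\]
So $49\Phi$ is at most $49N\zeta^2$ plus half the left side of \eqref{main}. Rearranging proves (b).\done

\end{document}
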